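\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Friend-Based Ranking under Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner ranks individuals using their ordinal reports on friends in a connected social network. We ask which networks allow an efficient deterministic mechanism under which no coalition of at most $c$ individuals can help one member without hurting another, when everyone else is truthful. For $c\ge3$, it is necessary and sufficient that friends share at least $c$ friends and that non-friends share either none or at least $c+1$. For $c=2$, one four-person configuration must also be absent. With at least $2.62(c+1)$ individuals, the sparsest such network has $c+1$ hubs linked to everyone.
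\end{abstract}

\section{Introduction}

People who know each other well enough to judge one another usually know each other well enough to agree on what to say. Classmates can compare notes before grading each other's work. Neighbors can meet before an aid agency asks them who is poorest. A planner who relies on local knowledge should therefore expect some lies to be coordinated.

\citet{BO22} study a planner who must rank a community using only the comparisons that individuals make among themselves and their friends. She has no money and cannot leave anyone out of the ranking. They show that she can use all the available information, and give no individual a reason to lie alone, exactly when any two friends have a common friend. They also show that on a triangle no efficient mechanism withstands joint deviations. This paper asks whether a better network can overcome collusion. How many common friends does it take to stop a coalition of a given size?

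We keep their model and their notion of a profitable joint deviation: some member of the coalition moves up, no member moves down, and all outsiders tell the truth. Coalitions have at most $c$ members. An obvious defense is to outvote them, which requires $2c+1$ observers for every comparison. With fewer observers, the planner may face several conflicting accounts and be unable to tell which is true. She would like to punish every suspect. But each demotion promotes somebody else, and those at the bottom of the ranking have little or nothing to lose.

Our main theorem shows that about half as many observers are enough, and gives the exact requirement for every connected network. For $c\ge3$, an efficient mechanism which deters coalitions of size at most $c$ exists if and only if any two friends have at least $c$ common friends, and any two non-friends have either no common friend or at least $c+1$. For $c=2$, the network must in addition avoid one configuration of four individuals. In particular, the complete network on $n\ge5$ individuals withstands coalitions of size $n-2$, and no network withstands coalitions of size $n-1$.

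The mechanism does not try to identify the liars. It lists all accounts of the reports in which at most $c$ individuals have lied, and we show that there are at most $c+1$ of them. If one account involves at most one liar, the planner adopts it. Otherwise she takes the highest-ranked liar of each account and sends these individuals to the bottom. The main step is to prove that there is room for all of them to lose at once. The mechanism can be computed in polynomial time, whatever the value of $c$.

We then look for the network with the fewest links. When $c\ge2$ and $n\ge\frac{3+\sqrt5}{2}(c+1)$, it is a committee of $c+1$ individuals who are friends with everyone, with no other links. Finally, we vary the behavior of coalitions. If a coalition forms only when all its members strictly gain, the windmill network of \citet{BO22} already withstands coalitions of every size.

\subsection{Literature Review}

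We begin with work on friend-based ranking. \citet{BO22} settle the case $c=1$, and their impossibility result for groups is the case $n=3$, $c=2$ of our theorem. \citet{BO21} study a targeting rule which is strategy-proof and show that a pair can manipulate it. We know of no earlier characterization of the networks on which coalitions can be deterred. The requirement that a link be supported by a common friend goes back to the model of favor exchange of \citet{JRT12}.

The literature on impartial mechanisms, started for peer selection by \citet{AFPT11} and \citet{HM13} and surveyed by \citet{OW}, mostly concerns individual deviations. \citet{AFPT11} also consider groups, and find that a group-strategy-proof selection rule can do little better than a random choice. For rankings, \citet{CFK23} construct a strategy-proof mechanism which is efficient on the complete network when $n\ge5$. \citet{BDD25} and \citet{Mak26} give network conditions for efficient peer selection when individuals care about who else is selected. We differ from these papers in making the size of coalitions a parameter and asking what it demands of the network. Bounds on the number of deviators are used in other settings by \citet{Eliaz02} and \citet{ADGH06}.

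Our proofs borrow three ideas. Listing all messages close to a corrupted one is list decoding \citep{Elias57}, where splitting a list and arguing by induction is a familiar device; see, for example, \citet{Sri25}. We complete partial orders by the standard depth-first method \citep[Section 22.4]{CLRS}, with a search order chosen for its incentive properties. Lastly, on networks of diameter at most two, our condition on common friends coincides with a graph property studied by \citet{Murty68}. For those networks, the bound on the number of links in Section \ref{sec:sparse} is his. We extend it to networks of any diameter.

\section{Model}

\subsection{Individuals and information}

A community $N=\{1,\dots,n\}$, with $n\ge3$, is linked by a connected undirected network $g$ which the planner knows. Linked individuals are \emph{friends}. Let $N_i$ consist of $i$ and his friends. Individuals have distinct characteristics $\theta_1,\dots,\theta_n$. The \emph{type} $T^i$ of individual $i$ is the order that these characteristics induce on $N_i$. A profile $T=(T^1,\dots,T^n)$ is \emph{feasible} if it is induced by some vector of characteristics.

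Individual $k$ \emph{observes} the pair $\{i,j\}$ if $i,j\in N_k$. The observers of a pair of friends are the two friends themselves and their common friends. The observers of a pair of non-friends are their common friends. A pair is \emph{observed} if it has an observer. A feasible profile is thus the same thing as an acyclic way of ordering the observed pairs. The network is \emph{completely informative} if every pair is observed. We do not assume that this is the case.

\subsection{Planner and coalitions}

Each individual $i$ reports a linear order $R^i$ on $N_i$. A \emph{mechanism} $\rho$ assigns a complete ranking to every profile of reports $R$, feasible or not. It gives individual $i$ the rank $\rho_i(R)\in\{1,\dots,n\}$, and no two individuals share a rank. Each individual cares only about his own rank and prefers it to be higher, so rank $1$ is the worst. There are no lotteries and no side payments.

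\medskip
\noindent\emph{Efficiency.} For every feasible $T$, the ranking $\rho(T)$ agrees with $T$ on every observed pair.

\medskip
\noindent\emph{$c$-group incentive compatibility.} There is no feasible profile $T$, coalition $S$ with $|S|\le c$, and report profile $R$ with $R^i=T^i$ for all $i\notin S$, such that
\[
\rho_i(R)\ge\rho_i(T)\quad\text{for all } i\in S,
\]
with strict inequality for some $i\in S$.

\medskip
These are the ex post notions of \citet{BO22}, with a bound on the size of $S$. An efficient mechanism also respects every comparison that follows by transitivity. Members of a coalition need not be friends, and some of them may report truthfully.

\section{Group incentive compatible rankings}

We call a network \emph{$c$-supported} if
\begin{enumerate}
\item[(i)] any two friends have at least $c$ common friends, and
\item[(ii)] any two non-friends have either no common friend or at least $c+1$.
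\end{enumerate}
Equivalently, two individuals who are joined by a path of length at most two are joined by at least $c+1$ such paths.

A \emph{sealed quartet} is a set of four mutual friends who can be divided into two pairs, $\{a,b\}$ and $\{u,v\}$, so that nobody outside the quartet has a friend in both pairs.

\begin{theorem}\label{thm:main}
Let $g$ be a connected network with $n\ge3$.
\begin{enumerate}
\item[(a)] For $c\ge3$, an efficient and $c$-group incentive compatible mechanism exists if and only if $g$ is $c$-supported.
\item[(b)] For $c=2$, such a mechanism exists if and only if $g$ is $2$-supported and has no sealed quartet.
\end{enumerate}
When these conditions hold, there is such a mechanism whose outcome can be computed in time polynomial in $n$, uniformly in $c$.
\end{theorem}

Necessity comes from the bottom of the ranking. The lowest individual cannot be punished. If a lie of his changed the ranking in any way, somebody would move up, and the two would form a profitable coalition. The planner must therefore ignore him when he dissents alone. But the other observers of a comparison can then lie together and make him look like the dissenter.

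This also explains why the two thresholds differ. When the comparison is between friends, the lie can be told by the beneficiary and the common friends, against a victim who is sent to the bottom. When it is between non-friends, the beneficiary is not an observer, and one common friend, at the bottom, can be left out of the coalition. Condition (ii) has no counterpart for $c=1$, where a single common friend can be trusted to compare two non-friends.

In a sealed quartet, each pair can claim that the other pair holds the two lowest ranks. To deter both pairs, the planner would need to give rank $1$ to a member of each. The complete network on four individuals is $2$-supported, but fails for this reason.

Two individuals have at most $n-2$ common friends. Theorem \ref{thm:main} therefore extends the impossibility on the triangle to all connected networks: no efficient mechanism deters all coalitions of size at most $n-1$. On the complete network with $n\ge5$, however, the planner can deter all coalitions of size at most $n-2$.

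\section{Construction of the mechanism}\label{sec:mech}

\subsection{Incomplete rankings}

We first choose the ranking $\sigma(T)$ to be used at a feasible profile $T$. When some individuals cannot be compared, the planner has to complete a partial order. A coalition might try to gain from this completion by lying about other people. The following rule prevents such gains in the cases we need.

Give each individual $i$ a list of all $j$ such that $\{i,j\}$ is observed and $j$ is below $i$ in $T$. The list has the friends of $i$ first and the non-friends afterwards, each part in order of index. To \emph{visit} $i$ means to do the following:
\begin{enumerate}
\item Mark $i$.
\item Go through the list of $i$, visiting each individual who is still unmarked when his turn comes.
\item Give $i$ the lowest rank not yet assigned.
\end{enumerate}
The ranking $\sigma(T)$ results from going through $1,\dots,n$ and visiting each individual who is still unmarked.

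\begin{lemma}\label{lem:completion}
The ranking $\sigma(T)$ agrees with $T$ on all observed pairs. If two feasible profiles $T$ and $T'$ differ only on pairs of non-friends who have $k$ as a common friend, then $\sigma_k(T)=\sigma_k(T')$.
\end{lemma}

\subsection{Conflicting reports}

Fix a report profile $R$. The \emph{liars} of a feasible profile $T$ are the members of
\[
L(T)=\{i: R^i\ne T^i\}.
\]
We call $T$ an \emph{explanation} of $R$ if $|L(T)|\le c$. After a deviation by at most $c$ individuals, the true profile is an explanation. There may be others, but they are few.

\begin{lemma}\label{lem:list}
Let $g$ be $c$-supported and let $R$ be any report profile.
\begin{enumerate}
\item[(a)] Summing over all explanations of $R$,
\[
\sum_T\bigl(c+1-|L(T)|\bigr)\le c+1 .
\]
In particular, $R$ has at most $c+1$ explanations.
\item[(b)] Distinct explanations $T$ and $T'$ satisfy $|L(T)\cup L(T')|\ge c+1$. If equality holds, then $\sigma_k(T)=\sigma_k(T')$ for every $k\in L(T)\cup L(T')$.
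\end{enumerate}
\end{lemma}

\subsection{Punishments}

Let $c\ge2$. If an explanation $T$ has liars, its \emph{leader} is the liar ranked highest by $\sigma(T)$, and its \emph{height} $h(T)$ is the rank of the leader in $\sigma(T)$. The mechanism has two rules.

\medskip
\noindent\emph{Rule 1.} If $R$ has an explanation $T$ with at most one liar, choose $\sigma(T)$. By Lemma \ref{lem:list}(b), there is at most one such explanation.

\medskip
\noindent\emph{Rule 2.} Otherwise, for each individual who leads some explanation, keep one explanation of least height among those he leads. Label the explanations kept $T_1,\dots,T_t$, so that $h(T_1)\le\dots\le h(T_t)$. Give rank $j$ to the leader of $T_j$, and assign the remaining ranks in order of index. If there is no explanation, then $t=0$.

\medskip
The next lemma is the heart of the proof. It says that Rule 2 makes the leader of every explanation strictly worse off than in that explanation.

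\begin{lemma}\label{lem:room}
Let $c\ge2$ and let $g$ be $c$-supported. If $c=2$, suppose also that $g$ has no sealed quartet. Whenever Rule 2 applies, $h(T_j)>j$ for $j=1,\dots,t$.
\end{lemma}

\begin{example}
Take the complete network with $n=5$ and $c=3$, and write orders from bottom to top. Individuals $1$ and $2$ report $(3,4,5,1,2)$. The other three report $(1,2,3,4,5)$. There are two explanations. If the majority is truthful, the liars are $1$ and $2$, and the leader is $2$, with true rank $2$. If the minority is truthful, the liars are $3$, $4$ and $5$, and the leader is $5$, with true rank $3$. The planner chooses $(2,5,1,3,4)$. She never learns which side lied, but in either case one of the liars has lost a rank.
\end{example}

\section{Sparse networks}\label{sec:sparse}

A planner who assigns reviewers can choose the network, and may wish to use as few links as possible. In the \emph{committee network}, $c+1$ individuals are linked to everyone, including each other, and there are no other links. Its number of links is
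\[
\ell^*=(c+1)n-\frac{(c+1)(c+2)}{2}.
\]

\begin{theorem}\label{thm:sparse}
Let $c\ge2$, and consider the connected networks on $n\ge3$ individuals which admit an efficient and $c$-group incentive compatible mechanism.
\begin{enumerate}
\item[(a)] Any such network which is not completely informative has more than $\ell^*$ links.
\item[(b)] If $n\ge\frac{3+\sqrt5}{2}(c+1)$, the committee network is, up to relabeling, the unique such network with the fewest links.
\end{enumerate}
\end{theorem}

\citet{Murty68} proved that, in the range of part (b), the committee is the sparsest graph in which \emph{every} pair is joined by $c+1$ paths of length at most two. \citet{BE75} showed that the constant $\frac{3+\sqrt5}{2}$ cannot be lowered. Given Theorem \ref{thm:main}, the new content is part (a): the planner cannot improve on the committee by leaving some pairs unobserved.

For $n\ge8$, protection against pairs costs $3n-6$ links. This is about twice the number in the windmill, where a single hub is linked to everyone and the others are linked in pairs.

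Leaving pairs unobserved can still serve to spread the work. Arrange at least two groups of $c+1$ mutual friends in a line, and link all members of consecutive groups. This network meets the conditions of Theorem \ref{thm:main}, and nobody has more than $3c+2$ friends, however long the line.

\section{Robustness and extensions}

We now consider one more demanding and one less demanding view of coalitions.

\subsection{Arbitrary misreports}

Our mechanism relies on liars caring about their ranks. A planner who doubts this may want an outcome which no $c$ individuals can change at all. She then has to outvote them.

\begin{proposition}\label{prop:immune}
There is an efficient mechanism with $\rho(R)=\rho(T)$ whenever $R$ differs from a feasible profile $T$ in at most $c$ reports if and only if every observed pair has at least $2c+1$ observers.
\end{proposition}

This is the usual condition for correcting $c$ errors, and we record it as a benchmark. It calls for $2c-1$ common friends between friends and $2c+1$ between observed non-friends. Theorem \ref{thm:main} lowers these numbers to $c$ and $c+1$.

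\subsection{Strict gains}

Suppose instead that nobody joins a coalition unless he gains from it.

\begin{proposition}\label{prop:strict}
Suppose that one individual is a friend of all the others, and that any two friends have a common friend. Then there is an efficient mechanism under which, when outsiders are truthful, no coalition of any size can make all its members strictly better off.
\end{proposition}

The windmill satisfies these assumptions. The additional hubs of Theorem \ref{thm:sparse} are thus the price of guarding against individuals who will lie for someone else when it costs them nothing.

\section{Conclusion}

We have characterized, for every $c\ge2$, the connected networks on which an efficient ranking can be protected against coalitions of size at most $c$. The planner does not need an honest majority among the observers of a comparison. On these networks, conflicting reports have so few explanations that one ranking deters the liars in all of them.

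Two questions remain. We have allowed any $c$ individuals to collude, and fewer links may suffice if coalitions must be connected in the network. We have also given only a sufficient condition for the case in which every member of a coalition must strictly gain.

\clearpage
\appendix
\section{Proofs}

\noindent{\bf Proof of Theorem \ref{thm:main}}

\medskip
\noindent\emph{Sufficiency.} We use the mechanism of Section \ref{sec:mech} and Lemmas \ref{lem:completion}--\ref{lem:room}, which are proved below. A feasible profile $T$ explains itself with no liars. Hence $\rho(T)=\sigma(T)$, and the mechanism is efficient by Lemma \ref{lem:completion}.

Let $T$ be the true profile, and let a coalition $S$ with $|S|\le c$ bring about the reports $R$. Then $T$ is an explanation of $R$, and $L(T)\subseteq S$.

Suppose that Rule 1 applies and selects the explanation $T_0$. If $T_0=T$, the ranking does not change. If $T_0\ne T$, Lemma \ref{lem:list}(b) gives $|L(T)\cup L(T_0)|\ge c+1$. Since $|L(T_0)|\le1$, this holds with equality and $|L(T)|=c$. Thus $S=L(T)$, and by the same lemma every member of $S$ keeps his rank.

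Suppose that Rule 2 applies. The leader of $T$ belongs to $S$, and he is the leader of some $T_j$ with $h(T_j)\le h(T)$. He receives rank $j$, and $j<h(T)$ by Lemma \ref{lem:room}. He is strictly worse off. In neither case is the deviation profitable.

\medskip
\noindent\emph{Computation.} It is enough to list the explanations in polynomial time. Number the observed pairs. At stage $j$, keep all ways of ordering the first $j$ pairs, acyclic or not, which contradict the reports of at most $c$ individuals. Each extends one kept at stage $j-1$. The proof of Lemma \ref{lem:list}(a) uses only the fact that each pair has at least $c+1$ observers, so it shows that at most $c+1$ are kept at any stage. After the last stage, the acyclic ones are the explanations.

\medskip
\noindent\emph{Necessity.} Let $\rho$ be efficient and $c$-group incentive compatible, with $c\ge2$. We use repeatedly the fact that, of two different rankings, each is strictly better than the other for some individual.

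\begin{claim}\label{cl:bottom}
If $T$ is feasible, $\rho_a(T)=1$, and $R$ differs from $T$ only in the report of $a$, then $\rho(R)=\rho(T)$.
\end{claim}

\noindent\emph{Proof.} Otherwise some individual $w$ gains. As $a$ cannot lose, the coalition $\{a,w\}$ has a profitable deviation. \qed

\medskip
Let $\mu$ be the least number of common friends of an observed pair of non-friends, with $\mu=\infty$ if there is no such pair.

\begin{claim}\label{cl:connected}
Removing fewer than $\mu$ individuals does not disconnect $g$.
\end{claim}

\noindent\emph{Proof.} Let $Z$ be a minimal set whose removal disconnects $g$. It is nonempty. By minimality, any $z\in Z$ has friends in two different components of $g-Z$. These two form an observed pair of non-friends whose common friends all lie in $Z$. Hence $|Z|\ge\mu$. \qed

\medskip
\noindent\emph{Condition (ii).} Suppose that $\mu\le c$. Take non-friends $x,y$ whose set $C$ of common friends has $\mu$ members. Give the members of $C$ the lowest characteristics, with $a$ the lowest and $b$ the highest among them ($a=b$ if $\mu=1$). By Claim \ref{cl:connected}, $g-(C\setminus\{b\})$ is connected. Order the individuals outside $C$ by increasing distance from $b$ in this network, beginning with his friends $x$ and $y$. Let $T$ be the resulting profile, and let $T'$ be obtained by exchanging the characteristics of $x$ and $y$. The two profiles differ only in the types of members of $C$.

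In both profiles, everyone outside $C$ is joined to $b$ by a path along which characteristics decrease, and $x$ compares all members of $C$. By efficiency, the members of $C$ receive the ranks $1,\dots,\mu$, in the same order in both profiles. Also $\rho(T)\ne\rho(T')$, because $\{x,y\}$ is observed.

Let $R$ be the profile in which $a$ reports as in $T'$ and everyone else as in $T$. By Claim \ref{cl:bottom}, $\rho(R)=\rho(T)$. Choose $w$ with $\rho_w(T)>\rho_w(T')$. When the truth is $T'$, the coalition $(C\setminus\{a\})\cup\{w\}$ can bring about $R$. It has at most $c$ members, $w$ gains, and the others keep their ranks. This contradiction shows that $\mu\ge c+1$.

\medskip
\noindent\emph{Condition (i).} Suppose that friends $i,j$ have a set $C$ of at most $c-1$ common friends. If $C$ is nonempty, let $W=\{i,j\}\cup C$. Otherwise let $W=\{i,j,u\}$, where $u$ is another friend of $i$ or of $j$. In both cases $3\le|W|\le c+1$, and one individual compares all members of $W$.

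Give the members of $W$ the lowest characteristics, with $i$ lowest and $j$ second lowest. Let $b$ be the highest member of $W$. Since $|W\setminus\{b\}|\le c<\mu$, the network $g-(W\setminus\{b\})$ is connected. Order the individuals outside $W$ by increasing distance from $b$ in it. Let $T$ be the resulting profile, and let $T'$ be obtained by exchanging $i$ and $j$. As before, efficiency gives the members of $W$ their true ranks in both profiles.

Let $R$ be the profile in which $i$ reports as in $T'$ and everyone else as in $T$. By Claim \ref{cl:bottom}, $\rho(R)=\rho(T)$. When the truth is $T'$, the coalition $C\cup\{j\}$ can bring about $R$. Individual $j$ moves from rank $1$ to rank $2$, and the members of $C$ keep their ranks. This is a contradiction.

\medskip
\noindent\emph{Sealed quartets.} Suppose that $\{a,b\}$ and $\{u,v\}$ form a sealed quartet. Give these four the lowest characteristics, and order the others by increasing distance from the quartet. From the bottom, let the quartet be ordered $(a,b,u,v)$ in $T$ and $(u,v,a,b)$ in $T'$. Individuals outside the quartet have the same types in both profiles. Each member of the quartet compares his friends with all four members. Efficiency therefore gives the four their true ranks in both profiles.

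Let $R$ be the profile in which $a$ and $b$ report as in $T'$ and everyone else as in $T$. When the truth is $T$, the pair $\{a,b\}$ can bring about $R$. If neither has rank $1$ at $R$, then $a$ gains and $b$ does not lose. So $a$ or $b$ has rank $1$ at $R$. When the truth is $T'$, the pair $\{u,v\}$ can bring about $R$, so $u$ or $v$ has rank $1$ at $R$ as well. This is impossible. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:completion}}

\medskip
Draw an arc from each individual to every member of his list. This directed graph is acyclic. When $i$ is about to be ranked, every $j$ on his list is marked. The visit to $j$ cannot still be in progress, as that would give a directed path from $j$ to $i$. So $j$ has already received a lower rank. This proves the first statement.

Call a pair \emph{changed} if $T$ and $T'$ order it differently. Both members of a changed pair are friends of $k$, and their comparisons with $k$ are unchanged. By transitivity, they are either both above $k$ or both below $k$.

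Let $B$ be the set of individuals other than $k$ who can be reached from $k$ along unchanged arcs. In either profile, no arc leaves $B$. Indeed, no arc goes from $B$ to $k$, by acyclicity, so unchanged arcs from $B$ stay in $B$. If a changed arc goes from $x\in B$ to $y$, then $x$ is below $k$, hence so is $y$, and the unchanged arc from $k$ to $y$ puts $y$ in $B$.

A visit to a member of $B$ therefore marks and ranks only members of $B$. It follows that the individuals outside $B$ are marked and ranked in the same order as in the \emph{reduced} procedure, in which $B$ is deleted from the community and from all lists.

Compare the reduced procedures for $T$ and $T'$. The list of $k$ is empty, so he is ranked as soon as he is marked. The only lists that differ belong to members of changed pairs above $k$, and they differ only in their non-friend parts. Each such list contains $k$ in its friend part, which is read first. No part of a list that differs is thus read before $k$ is ranked, and the two reduced procedures coincide up to that moment.

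Hence the same individuals outside $B$ are below $k$ in $\sigma(T)$ and in $\sigma(T')$. All members of $B$ are below $k$ in both rankings, by the first statement. So $\sigma_k(T)=\sigma_k(T')$. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:list}}

\medskip
Write $O(p)$ for the set of observers of an observed pair $p$. As $g$ is $c$-supported,
\begin{equation}\label{eq:obs}
|O(p)|\ge c+1,\quad\text{and}\quad |O(p)|\ge c+2\ \text{ if $p$ is a pair of friends.}
\end{equation}
For a nonempty set $F$ of explanations, define
\[
L(F)=\bigcap_{T\in F}L(T),\qquad
E(F)=c+1-|L(F)|-\sum_{T\in F}\bigl(c+1-|L(T)|\bigr).
\]
If $F$ has one member, then $E(F)=0$.

If $F$ has several members, they disagree on some observed pair $p$. Any such pair \emph{splits} $F$ into two nonempty sets $F_1$ and $F_2$, according to how $p$ is ordered. An observer of $p$ reports one of the two orders, so he is a liar throughout $F_1$ or throughout $F_2$. That is,
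\begin{equation}\label{eq:cover}
O(p)\subseteq L(F_1)\cup L(F_2).
\end{equation}
Since $L(F)=L(F_1)\cap L(F_2)$, inclusion and exclusion gives
\begin{equation}\label{eq:split}
E(F)=E(F_1)+E(F_2)+\Bigl(|L(F_1)\cup L(F_2)|-(c+1)\Bigr).
\end{equation}
The last term is nonnegative by \eqref{eq:obs} and \eqref{eq:cover}. By induction, $E(F)\ge0$ for every $F$. The definition of $E$ also gives
\begin{equation}\label{eq:budget}
\sum_{T\in F}\bigl(c+1-|L(T)|\bigr)+E(F)\le c+1 .
\end{equation}
Each term of the sum is at least $1$, and part (a) follows.

For part (b), let $p$ be any pair on which $T$ and $T'$ differ. By \eqref{eq:cover}, $O(p)\subseteq L(T)\cup L(T')$, so this union has at least $c+1$ members. If it has exactly $c+1$, then it equals $O(p)$, and $p$ is a pair of non-friends by \eqref{eq:obs}. This holds for every such $p$. Lemma \ref{lem:completion} therefore applies to each $k$ in the union. \qed

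\bigskip
\noindent{\bf Proof of Lemma \ref{lem:room}}

\medskip
We keep the notation of the previous proof. Call two explanations $T,T'$ \emph{close} if $|L(T)\cup L(T')|=c+1$.

\begin{claim}\label{cl:close}
If $E(F)=0$, then the graph on $F$ which joins close explanations is connected.
\end{claim}

\noindent\emph{Proof.} We use induction on $|F|$. The case $|F|=1$ is trivial, and the case $|F|=2$ follows from \eqref{eq:split}. Let $|F|\ge3$. By \eqref{eq:split}, both parts of any split have $E=0$, so both are connected. If $F$ were disconnected, the two parts of every split would be its two components. But one of these components has at least two members, and a pair on which they disagree gives a split that separates them. \qed

\medskip
Suppose, contrary to the lemma, that $h(T_r)\le r$ for some $r$. Let $F=\{T_1,\dots,T_r\}$. The members of $F$ have distinct leaders, and
\begin{equation}\label{eq:low}
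\sigma_i(T)\le r\quad\text{for all } T\in F \text{ and } i\in L(T).
\end{equation}
In particular, each has at most $r$ liars. Under Rule 2 each has at least two liars, so $r\ge2$. By Lemma \ref{lem:list}(a), $r\le c+1$.

\begin{claim}
We have $r\le c$.
\end{claim}

\noindent\emph{Proof.} Suppose that $r=c+1$. By \eqref{eq:budget}, every member of $F$ has exactly $c$ liars and $E(F)=0$. Since $r\ge3$, Claim \ref{cl:close} gives some $T\in F$ which is close to two other members $T'$ and $T''$.

By Lemma \ref{lem:list}(b), the leader of $T'$ has the same rank in $\sigma(T)$ as in $\sigma(T')$. This rank is at least $c$, because $T'$ has $c$ liars, and at most $c+1$, by \eqref{eq:low}. The leaders of $T''$ and of $T$ likewise have rank $c$ or $c+1$ in $\sigma(T)$. Three distinct individuals cannot share two ranks. \qed

\begin{claim}\label{cl:tight}
Every subset $F'\subseteq F$ with at least two members has $E(F')\ge1$. Moreover, $r=c$, $E(F)=1$, and the liars of each $T\in F$ are exactly the $c$ lowest individuals in $\sigma(T)$.
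\end{claim}

\noindent\emph{Proof.} If $T,T'\in F$ were close, Lemma \ref{lem:list}(b) and \eqref{eq:low} would give $c+1$ individuals with rank at most $r\le c$ in $\sigma(T)$. So no two members of $F$ are close, and the first statement follows from Claim \ref{cl:close}.

Now \eqref{eq:budget} yields $r(c+1-r)+1\le c+1$, which is the same as $(r-1)(c-r)\le0$. Since $2\le r\le c$, we get $r=c$. The left side of \eqref{eq:budget} is then a sum of $c+1$ positive integers, so each of them equals $1$. Thus $E(F)=1$, and every $T\in F$ has $c$ liars. By \eqref{eq:low}, they are the $c$ lowest in $\sigma(T)$. \qed

\medskip
\noindent\emph{The case $c\ge3$.} Consider any split of a set $F'\subseteq F$ with $|F'|\ge3$ and $E(F')=1$. By \eqref{eq:split} and Claim \ref{cl:tight}, one part is a singleton, the other part has $E=1$, and the last term of \eqref{eq:split} is zero. Starting from $F$ and splitting repeatedly, we reach a set $F^*$ with exactly three members and $E(F^*)=1$.

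Let $p$ be any pair on which the members of $F^*$ disagree. It separates one member $T$ from the other two, $T'$ and $T''$. The last term of \eqref{eq:split} is zero for this split, so \eqref{eq:obs} and \eqref{eq:cover} give
\begin{equation}\label{eq:triple}
O(p)=L(T)\cup\bigl(L(T')\cap L(T'')\bigr),\qquad |O(p)|=c+1 .
\end{equation}
Hence every such $p$ is a pair of non-friends, and it is observed by everyone who is a liar in at least two members of $F^*$. By Lemma \ref{lem:completion}, each of these individuals has the same rank in all three rankings.

Now fix one such $p$. As $|L(T)|=c$, \eqref{eq:triple} gives an individual $k$ who is a liar in $T'$ and $T''$ but not in $T$. Then $\sigma_k(T)=\sigma_k(T')\le c$. By Claim \ref{cl:tight}, $k$ is a liar in $T$, a contradiction.

\medskip
\noindent\emph{The case $c=2$.} Here $F=\{T,T'\}$ and $E(F)=1$, so $W=L(T)\cup L(T')$ has four members. Write $L(T)=\{a,b\}$ and $L(T')=\{u,v\}$. Call a pair \emph{mixed} if it has one member in each of these sets. By Claim \ref{cl:tight}, $a$ and $b$ are the two lowest in $\sigma(T)$, while $u$ and $v$ are the two lowest in $\sigma(T')$.

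The profiles $T$ and $T'$ thus differ on every observed mixed pair. By \eqref{eq:cover}, all observers of such a pair lie in $W$, so its members have at most two common friends. Since $g$ is $2$-supported, they must be friends, and their common friends are exactly the other two members of $W$.

Take any pair on which $T$ and $T'$ differ. It has at least three observers, all in $W$. By symmetry we may assume that these include $a$, $b$ and $u$. If $x$ belongs to the pair, then $a,b,u\in N_x$. So the mixed pairs $\{a,u\}$ and $\{b,u\}$ are observed. Applying the previous paragraph to these two pairs shows that all members of $W$ are mutual friends. All four mixed pairs are then observed, and none has a common friend outside $W$. Thus $W$ is a sealed quartet, a contradiction. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:sparse}}

\medskip
For $n\ge c+3$, the committee network is $c$-supported. If $c=2$, four mutual friends must include the whole committee. Any division into two pairs then separates two committee members, who have a common friend outside the four. So there is no sealed quartet. By Theorem \ref{thm:main}, the committee network admits the required mechanism in the range of part (b).

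Write $m=c+1$, and let $\ell(g)$ be the number of links of $g$. Suppose that $g$ is connected and $c$-supported, with $\ell(g)\le\ell^*$. It suffices to show that either $g$ is the committee network, or $g$ is completely informative and $n<\frac{3+\sqrt5}{2}m$.

Let $o$ be an individual with the fewest friends, and write this number as $d=m+x$. Condition (i) gives $x\ge0$. From $nd\le2\ell^*$ we get
\begin{equation}\label{eq:degree}
n(m-x)\ge m(m+1),
\end{equation}
so $x<m$.

Let the \emph{layer} $A_j$ consist of the individuals at distance $j$ from $o$, and let $B=\bigcup_{j\ge2}A_j$. For $v\ne o$, let $b(v)$ count his friends in the preceding layer and $a(v)$ his friends in his own layer. If $v\in A_1$, then $b(v)=1$, and $a(v)\ge c$ by condition (i). If $v\in B$, then $b(v)\ge m$, by condition (ii) applied to $v$ and an individual two steps back on a shortest path to $o$. If $u,v\ne o$ are friends in consecutive layers, their common friends lie in these two layers, so
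\begin{equation}\label{eq:across}
a(u)+a(v)\ge c .
\end{equation}
For $v\in B$, let $s(v)=2(b(v)-m)+a(v)$, so that $s(v)\ge a(v)\ge0$. Counting links by layers,
\begin{align*}
2\ell(g)=\sum_{v\ne o}\bigl(2b(v)+a(v)\bigr)
&\ge d(2+c)+2m(n-1-d)+\sum_{v\in B}s(v)\\
&=2\ell^*-xc+\sum_{v\in B}s(v).
\end{align*}
Therefore
\begin{equation}\label{eq:surplus}
\sum_{v\in B}s(v)\le xc .
\end{equation}
Note also that $s(v)\ge x$ whenever $v\in B$ has no friend in the next layer, because then $b(v)+a(v)\ge d$.

\begin{claim}
The layer $A_3$ is empty.
\end{claim}

\noindent\emph{Proof.} Suppose not. Let $q-1$ be the largest value of $a(v)$ over the layers $A_j$ with $j\ge3$. A layer where it is attained has at least $q$ members. Choose $\min\{q,m\}$ of them. Each has at least $m$ friends in the preceding layer, so they can be matched with distinct friends there. All matched individuals lie in $B$. By \eqref{eq:across}, they contribute at least $c\min\{q,m\}$ to the sum in \eqref{eq:surplus}. Since $x<m$, it follows that $1\le q\le x$.

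Let $z=|B|-2q$ be the number of unmatched members of $B$. One who has a friend in the next layer has $s(v)\ge c-(q-1)=m-q$, by \eqref{eq:across}. Any other has $s(v)\ge x$. Hence \eqref{eq:surplus} implies
\begin{equation}\label{eq:rest}
z\min\{x,m-q\}\le(x-q)c\le(x-q)m .
\end{equation}

If $x\ge4m/5$, then \eqref{eq:degree} gives $n\ge5(m+1)$, so $z=n-1-m-x-2q>m$. As $\min\{x,m-q\}>x-q\ge0$, this contradicts \eqref{eq:rest}.

Suppose that $x<4m/5$. The set $B$ contains a member of $A_3$ and all his friends, so $z>m+x-2q\ge m-q$. Hence
\[
zx>(m-q)x\ge(x-q)m
\]
and
\[
z(m-q)-(x-q)m>m^2-(2m+x)q+2q^2>0 .
\]
The last inequality holds because $(2m+x)^2<(14m/5)^2<8m^2$. Again \eqref{eq:rest} fails. \qed

\medskip
What remains is the count for two layers, which recovers the bound of \citet{Murty68}. Every $v\in B$ now has $s(v)\ge x$.

If $x=0$, then $A_1$ has $m$ members, who are mutual friends by condition (i). By \eqref{eq:surplus}, each member of $B$ is linked to all of $A_1$ and to nobody else. The same is true of $o$. So $g$ is the committee network.

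If $x\ge1$, then \eqref{eq:surplus} gives $|B|\le c$, so $n\le2m+x$. This is less than $2(d+1)$, so any two sets $N_i$ and $N_j$ meet, and $g$ is completely informative. By \eqref{eq:degree}, $(2m+x)(m-x)>m^2$, that is, $x^2+mx<m^2$. Hence $x<\frac{\sqrt5-1}{2}m$ and $n<\frac{3+\sqrt5}{2}m$. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:immune}}

\medskip
Suppose that every observed pair has at least $2c+1$ observers. Decide each pair by majority, breaking ties by index. Apply $\sigma$ if the result is acyclic, and choose a fixed ranking otherwise. With at most $c$ false reports, all majorities are correct.

Conversely, suppose that an observed pair has at most $2c$ observers. Choose characteristics which make its members consecutive, and let $T$ and $T'$ be the profiles for their two orders. Divide the observers into two sets of size at most $c$. Let one set report as in $T'$, and everyone else as in $T$. These reports differ from each of $T$ and $T'$ in at most $c$ places. This forces $\rho(T)=\rho(T')$, which contradicts efficiency. \qed

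\bigskip
\noindent{\bf Proof of Proposition \ref{prop:strict}}

\medskip
Let $k$ be a friend of everyone. If all reports agree with his, the planner chooses the order he reports. This makes the mechanism efficient.

Otherwise, we claim that there are friends $i$ and $j$ who disagree on a pair they both observe, and such that $i$ does not report $j$ as the lowest member of $N_i$. Take $v$ who disagrees with $k$. One of $(v,k)$ and $(k,v)$ will serve as $(i,j)$, unless each reports the other as lowest. In that case they disagree on $\{v,k\}$, and a common friend $j$ disagrees on this pair with one of them, whom we call $i$. Individual $i$ reports $v$ or $k$ as lowest, and so not $j$. This proves the claim. The planner gives rank $1$ to $i$, rank $2$ to $j$, and the other ranks in order of index.

Suppose that all members of a coalition $S$ strictly gain. If the reports disagree, then $i\notin S$, since $i$ receives rank $1$. So $i$ is truthful. It follows that $j$ has lied, and that his true rank is at least $2$. Thus $j$ belongs to $S$ and does not gain, a contradiction.

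If the reports agree, the outcome is the report of $k$. As the ranking has changed, $k$ has lied, so he belongs to $S$ and has moved up. Among the individuals he has overtaken, let $j$ have the highest true rank. Individual $j$ has misreported the pair $\{j,k\}$, so $j\in S$. Everyone now ranked at or below $k$ is truly at or below $j$. The true rank of $j$ is therefore at least the new rank of $k$, which exceeds the new rank of $j$. So $j$ loses, a contradiction. \qed

\end{document}
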